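# How Many Attackers Escape When Selfish Defenders Are Too Few?

Claude

*Autonomous unpublished manuscript*

## Abstract

Attackers choose vertices of a graph $G=\langle V,E\rangle$, and $\delta$ selfish defenders choose edges and share equally the attackers they catch. Mavronicolas, Monien and Papadopoulou proved that some Nash equilibrium catches all attackers once $\delta$ reaches the size $\beta'(G)$ of a Minimum Edge Cover. They also proved that none does in the *middle range* $|V|/2<\delta<\beta'(G)$. How many attackers must escape there?

Let $k=\beta'(G)-\delta$ be the number of missing defenders, and let $x=\delta/k$. We prove that for *every* graph and every $\delta$ in the middle range, the best Nash equilibrium lets a fraction $\Theta(\ln(1+x)/x)$ of the attackers escape. For $x\to\infty$ in this range, we determine the extreme constants:

- Every Nash equilibrium lets a fraction at least $(\frac12-o(1))\frac{\ln x}{x}$ escape. For every $k$, some family of graphs attains this bound.
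- Every graph has a Nash equilibrium that lets a fraction at most $\frac{\ln x}{x}$ escape, once $x$ exceeds an absolute constant. This is asymptotically optimal for all bipartite graphs.

## 1 Introduction

### 1.1 The Model and the Question

We study the network security game of Mavronicolas, Monien and Papadopoulou [10]. Each of $\alpha$ *attackers* targets a vertex of a graph $G$ on $n$ vertices, and each of $\delta$ *defenders* protects the two ends of an edge. An attacker wishes to avoid being caught. A defender collects an equal share of every attacker she helps to catch. All players randomize independently.

In a Nash equilibrium $\sigma$, all attackers escape with the same probability $\mathsf{Esc}_\sigma$. The *Defense-Ratio* of $\sigma$ is $1/(1-\mathsf{Esc}_\sigma)$, and $\sigma$ is *Defense-Optimal* if this ratio meets the lower bound $\max\{1,n/(2\delta)\}$.

Defense-Optimal equilibria exist for some graphs when $\delta\le n/2$, and for all graphs when $\delta\ge\beta'(G)$. In between, they never exist [10, Theorem 8.1]. This impossibility theorem does not measure the loss. With $k=\beta'(G)-\delta$, every choice of $\delta$ edges misses at least $k$ vertices, so $\mathsf{Esc}_\sigma\ge k/n$. Two questions arise:

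- Can selfish defenders approach this counting bound?
- Or can one missing defender destroy all good equilibria of some large graphs, so that a constant fraction of the attackers escapes?

### 1.2 Contribution

Both answers are negative. Denote as $\mathsf{Esc}^*(G,\delta)$ the least escape probability in a Nash equilibrium. Throughout,
$$k=\beta'(G)-\delta,\qquad x=\delta/k,$$
and $o(1)$ denotes a quantity that tends to $0$ as $x\to\infty$, uniformly in $G$, $k$ and $\alpha$.

**Theorem 1.1.** *Assume that $n/2<\delta<\beta'(G)$. Then $\mathsf{Esc}^*(G,\delta)=\Theta(\ln(1+x)/x)$, with absolute implied constants. If $x$ exceeds an absolute constant, then*
$$\Big(\frac12-o(1)\Big)\frac{\ln x}{x}\ \le\ \mathsf{Esc}^*(G,\delta)\ \le\ \frac{\ln x}{x}.$$
*For every $k\ge1$, the constants $\frac12$ and $1$ are best possible. If $G$ is bipartite, then $\mathsf{Esc}^*(G,\delta)=(1-o(1))\frac{\ln x}{x}$.*

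In particular, when one defender is missing in the middle range, the best Defense-Ratio of every large graph is $1+\Theta(\ln n/n)$. The theorem has three parts.

- **The lower bound** (Theorem 5.2) holds for all mixed profiles. It therefore holds under every other reward-sharing scheme as well. A vertex with no nearly permanent defender needs a total hitting probability of about $\ln(1/\mathsf{Esc})$. We use the Tutte–Berge formula to bound how much the other defenders can spare.
- **The upper bound** (Theorem 6.1) constructs an exact Nash equilibrium on an arbitrary graph. The difficulty lies in odd cycles. Covering an odd cycle protects some vertex twice; the attackers then abandon that vertex, and its defenders may wish to move. We spread the surplus around the cycle, with odds in geometric progression, so that all its vertices are equally protected. Choosing the cycles as short as possible then lets us exclude all deviations to the rest of the graph.
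- **Tightness** of the constant $\frac12$ comes from an example (Proposition 7.1).

A coordinator who picks $\delta$ random edges of a Minimum Edge Cover lets a fraction at most $k/\beta'(G)<1/x$ escape. So, in the middle range and for $x\to\infty$, independent randomization costs at least a logarithmic factor in the escape probability. Selfishness costs a further factor of at most $2+o(1)$.

### 1.3 Related Work and Comparison

The closest work is [10]. From it we take the game and the characterization of its equilibria. We know of no earlier determination of the order of $\mathsf{Esc}^*$ in the middle range.

The game with one defender is studied in [9, 11, 12]. A single defender chooses several edges in [4], and a connected subgraph in [1]; these models involve no independent randomization among defenders. The cost of such randomization is the subject of team-maxmin equilibria [14] and of the price of miscoordination [5], where the defenders have a common goal. Lou, Smith and Vorobeychik [7] treat self-interested defenders in a different, Stackelberg model.

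Some of our tools are classical. Section 2.2 uses the blossom exchanges of Edmonds [3] on partitions into edges and odd cycles, which are familiar from fractional matchings [2]. Section 3 splits a unit of weight across each matched edge, as in network bargaining [6]. Formula (3) is a case of Owen's integral for the Shapley value [13].

### 1.4 Road Map

Sections 2 and 3 develop the graph-theoretic tools, and Section 4 recalls the game. Sections 5, 6 and 7 give the lower bound, the upper bound and tightness, respectively. Section 8 lists open problems.

## 2 Background and Preliminaries from Graph Theory

### 2.1 Basics

Graphs are simple and have no isolated vertices. Denote as $\nu$ the size of a Maximum Matching. We use three standard results [8]:

- *Gallai:* $\beta'(G)=n-\nu$.
- *Tutte–Berge:* some $A\subseteq V$ satisfies $\nu=|A|+\sum_K\lfloor |K|/2\rfloor$, where $K$ ranges over the components of $G-A$.
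- *König:* a bipartite graph has a Vertex Cover of size $\nu$.

So, there is a set $A$ with
$$\beta'(G)=\sum_K\lceil |K|/2\rceil. \tag{1}$$
If $G$ is bipartite, we may choose $A$ so that every $K$ is a single vertex.

### 2.2 Frames

Partition $V$ into odd cycles of $G$, single *bare* vertices, and the edges of a Matching $M$. Call the cycles and the bare vertices *units*. Such a partition yields a Matching that misses one vertex per unit, so it has at least $n-2\nu$ units. It is a *frame* if it has exactly $n-2\nu$ units. Every Maximum Matching gives a frame.

Fix a frame with the most cycles and, subject to this, with the least total cycle length. Let $R$ be the set of vertices covered by $M$, and let $\bar v$ be the partner of $v\in R$. A cycle with $2m+1$ vertices has *rank* $m$. The *odd arc* between two of its vertices is the arc of odd length joining them; it is the whole cycle if they coincide.

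Let $y_1,y_2\notin R$. A *link of order $t\ge1$* between them is a walk
$$y_1,\ v_1,\bar v_1,\ \dots,\ v_t,\bar v_t,\ y_2\qquad(v_i\in R),$$
where vertices may repeat. A *link of order $0$* is an edge $y_1y_2$ that is not an edge of a cycle of the frame. We prove:

**Lemma 2.1.** *Consider a link of order $t$ between $y_1$ and $y_2$.*

1. *Neither end is bare.*
2. *If the ends lie on different cycles, then $t$ is at least the rank of each.*
3. *If the ends lie on the same cycle, then $2t+1$ is at least the length of their odd arc.*

*In particular, there is no link of order $0$.*

**Proof.** Take a link of least order between $y_1$ and $y_2$. Then $v_1,\dots,v_t$ are distinct.

Assume first that $v_j=\bar v_i$ for some $i<j$, and take the least such $j$. Since $G$ has no loops, $j>i+1$. So, $\bar v_i,v_{i+1},\bar v_{i+1},\dots,\bar v_{j-1}$ is an odd cycle of rank $j-1-i\le t$. Make it a unit in place of the unit of $y_1$. To do so, match $y_1v_1,\bar v_1v_2,\dots,\bar v_{i-1}v_i$, and match the rest of the old unit along its cycle, if any. The result is a frame. By the choice of our frame, $y_1$ is not bare, and its cycle has rank at most $t$. The reversed link gives the same for $y_2$, and all three claims follow.

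Assume now that the $2t$ inner vertices are distinct.

- If the ends lie in different units, then rematching along the link eliminates both units. This is impossible.
- If $y_1=y_2$ is bare, then the link is an odd cycle. It gives a frame with more cycles, which is impossible.
- If the ends lie on one cycle, then replace their odd arc by the link, and match the inner vertices of that arc along it. The result is a frame, so the link is at least as long as the arc.

Finally, a link of order $0$ would have an odd arc of length $1$. It would then be an edge of the cycle. ∎

## 3 A Weighting Lemma

Fix $\theta>1$, and define an increasing bijection of $[0,1]$ by
$$T(s)=\min\{\theta s,\ 1-(1-s)/\theta\}.$$
Note that $T(s)\ge s$. Also, $T(s)=\theta s$ for $s\le 1/(1+\theta)$, and $T(s)>\frac12$ otherwise. So, the iterates of $T$ satisfy $T^d(s)\ge\min\{\theta^ds,\frac12\}$.

The inequality $s'\le T(1-s)$ says that $s+s'/\theta\le1$ and $s'+s/\theta\le1$. It is therefore symmetric in $s$ and $s'$. Hence, the decreasing bijection $s\mapsto T(1-s)$ is its own inverse, which implies that
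$$T(s)+s'\ge1\iff s+T(s')\ge1. \tag{2}$$
We prove:

**Lemma 3.1.** *Assume that $c:V\setminus R\to[0,1]$ satisfies $T^{t-1}(c(y_1))+c(y_2)\ge1$ for every link of order $t\ge1$ between $y_1$ and $y_2$. Then there is $w:R\to[0,1]$ such that:*

1. *$w(v)+w(\bar v)=1$ for each $v\in R$;*
2. *$w(u)+w(v)/\theta\le1$ for all adjacent $u,v\in R$;*
3. *$w(v)\le c(y)$ for all adjacent $v\in R$ and $y\notin R$.*

**Proof.** Let $\hat w(v)$ be the least value of $T^{d-1}(c(y))$ over all walks
$$y,v_1,\bar v_1,\dots,v_{d-1},\bar v_{d-1},v_d\qquad(y\notin R,\ v_d=v).$$
Set $\hat w(v)=1$ if there is no such walk. Extending a walk shows that $\hat w(v)\le T(\hat w(\bar u))$ for adjacent $u,v\in R$. Walks to $v$ and to $\bar v$, with parameters $d$ and $d'$, combine into a link of order $d+d'-1$. So, by (2), $\hat w(v)+\hat w(\bar v)\ge1$. Define
$$w(v)=\operatorname{median}\big(1-\hat w(\bar v),\ \tfrac12,\ \hat w(v)\big).$$
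Condition 1 is immediate, and Condition 3 follows from $w(v)\le\hat w(v)$.

For Condition 2, consider adjacent $u,v\in R$. By the symmetry noted above, $\hat w(u)\le T(\hat w(\bar v))$ gives $1-\hat w(\bar v)\le T(1-\hat w(u))$. We also have $\frac12\le T(\frac12)$ and $\hat w(v)\le T(\hat w(\bar u))$. Taking medians yields $w(v)\le T(w(\bar u))=T(1-w(u))$, as needed. ∎

## 4 Game-Theoretic Framework

In a mixed profile $\sigma$, let $p_j(v)$ be the probability that defender $j$ *hits* $v$, that is, chooses an edge containing $v$. So, $\sum_vp_j(v)=2$. Set
$$\mathsf{Miss}(v)=\prod_j(1-p_j(v)),\qquad \mathsf{Esc}_\sigma=\max_v\mathsf{Miss}(v).$$
Let $H$ be the number of defenders other than $j$ who hit $v$. Should $j$ hit $v$, her expected share of an attacker there is
$$\mathsf{Prop}_j(v)=\mathbb E\Big[\frac1{1+H}\Big]=\int_0^1\prod_{i\ne j}(1-s\,p_i(v))\,ds. \tag{3}$$
For *weights* $w:V\to[0,\infty)$, the *value* of $v$ to $j$ is $\mathsf{val}_j(v)=w(v)\,\mathsf{Prop}_j(v)$. The value of an edge is the sum of the values of its ends. We use the characterization in [10, Proposition 5.1] in the following form.

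**Proposition 4.1.** *Let each attacker choose a vertex with probability proportional to $w\not\equiv0$. The profile is a Nash equilibrium if:*

- **(A)** *$\mathsf{Miss}(v)=\mathsf{Esc}_\sigma$ whenever $w(v)>0$;*
- **(D)** *for each defender $j$, there is a number $U_j$ such that every edge has value at most $U_j$ to her, with equality on her support.*

We shall often compare two defenders at one vertex.

**Lemma 4.2.** *For distinct defenders $i,j$ and a vertex $v$:*

- **(a)** *if $p_i(v)\le p_j(v)$, then $\mathsf{val}_i(v)\le\mathsf{val}_j(v)$;*
- **(b)** *$\mathsf{val}_i(v)\ge(1-p_j(v)/2)\,\mathsf{val}_j(v)$.*

**Proof.** Let $g(s)=\prod_{l\ne i,j}(1-sp_l(v))$. Then $\mathsf{Prop}_i(v)=\int_0^1(1-sp_j(v))g(s)\,ds$, and symmetrically for $j$. This gives (a). Both factors are non-increasing, so Chebyshev's integral inequality gives $\mathsf{Prop}_i(v)\ge(1-p_j(v)/2)\int_0^1 g$. Since $\int_0^1g\ge\mathsf{Prop}_j(v)$, (b) follows. ∎

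## 5 The Lower Bound

Set $\gamma=1$ if $G$ is bipartite, and $\gamma=2$ otherwise. We show:

**Proposition 5.1.** *Assume that $\delta<\beta'(G)$. Consider any mixed profile $\sigma$, and let $q=\mathsf{Esc}_\sigma$. Then, for each $\eta\in(0,\frac1{10}]$,*
$$\ln(1/q)\le(\gamma+45\eta)\,xq+13/\eta .$$

**Proof.** Recall that $q\ge k/n>0$. Fix $A$ as in (1), and call the components of $G-A$ *parts*. If $G$ is bipartite, let all parts be single vertices. Every edge meets at most one part.

*Step 1: Guards.* A vertex $v\notin A$ is *guarded* if $p_j(v)\ge1-\eta$ for some $j$. Choose one such $j$ as its *guard*, and set $e_v=1-p_j(v)\le\eta$. A defender guards at most two vertices. If she guards two, then they are adjacent, so they lie in one part. Call her *idle*, *single* or *double* if she guards $0$, $1$ or $2$ vertices, respectively. The hitting probabilities of a double guard of $u,v$ at all other vertices sum to $e_u+e_v\le2\eta$.

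Let $W$ be the set of unguarded vertices outside $A$. Suppose that part $K$ has $u_K$ unguarded vertices and $g_K$ guards, of whom $s_K$ are single. Then $|K|=2g_K-s_K+u_K$. If $I$ defenders are idle, (1) gives
$$k+I=\sum_K\Big\lceil\frac{u_K-s_K}{2}\Big\rceil. \tag{4}$$

Call $K$ *sealed* if $u_K=0$ and $s_K=1$. A sealed part contributes $0$ to (4). Any other part contributes at most $u_K-s_K/4$. Call a defender *exceptional* if she is idle or is a single guard in an unsealed part. By (4), at most $4|W|$ defenders are exceptional.

For $z\in W$, set $\varphi(z)=1$ if $z$ is the only unguarded vertex of its part, and $\varphi(z)=\frac23$ otherwise. Set $\varphi=0$ outside $W$, and let $\Phi=\sum_z\varphi(z)$. The sum of $\varphi$ over a part $K$ is at least $\lceil u_K/2\rceil$. Hence:

- $\Phi\ge k$;
- at most $6\Phi$ defenders are exceptional;
- the sum of $\varphi$ over an edge is at most $\frac43$.

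*Step 2: The absences of guards.* Consider a sealed part $K$, whose single guard $j_0$ guards $a$. Set $t_v=p_{j_0}(v)$ for $v\in K\setminus\{a\}$; these numbers sum to at most $1+\eta$. If $|K|>1$, choose a vertex of $K\setminus\{a\}$ with the largest $t_v$, and call it the *peak*. The *pivots* of $K$ are $j_0$ and the guard of the peak, if there is a peak. Set $t_v=0$ for every guarded vertex where it is not yet defined.

The *post* of a guard in a sealed part is a vertex she guards with the least $t_v$, chosen not to be the peak. Let $V^\circ$ be the set of guarded vertices other than peaks. Then $|V^\circ|\le2\delta$, and $t_v\le(1+\eta)/2$ on $V^\circ$.

For $v\in V^\circ$, let $f_v$ be the sum of $p_j(v)$ over all defenders except the guard of $v$ and the pivots, if any, of its part. Then
$$q\ge\mathsf{Miss}(v)\ge e_v(1-t_v)(1-2\eta)(1-f_v).$$
With $q'=q/(1-2\eta)$, it follows that
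$$e_v\le\frac{q'}{1-t_v}+\eta f_v\qquad(v\in V^\circ). \tag{5}$$

Let $F=\sum_{v\in V^\circ}f_v$. An exceptional defender contributes at most $2$ to $F$. A pivot with post $v$ contributes only by leaving her part, so she contributes at most $2e_v$. Any other defender guards two vertices $u,v\in V^\circ$ and contributes at most $e_u+e_v$. By (5),
$$F\le12\Phi+2\sum_{v\in V^\circ}e_v\le12\Phi+12\delta q+2\eta F .$$
So, $F\le15(\Phi+\delta q)$.

*Step 3: What the guards can spare.* Let $S$ be the sum of $\sum_z\varphi(z)p_j(z)$ over all non-exceptional defenders $j$. A double guard of $u,v$ in an unsealed part contributes at most $e_u+e_v$, and here $t_u=t_v=0$. A guard with post $v$ in a sealed part must leave that part to hit $W$. So, she contributes at most $\frac43e_v$.

In a sealed part with $g\ge2$ guards, the numbers $t_v$ at the posts sum to at most $(1+\eta)/2$. Hence,
$$\sum_{\text{posts }v}\frac1{1-t_v}=g+\sum_{\text{posts }v}\frac{t_v}{1-t_v}\le g+\frac{1+\eta}{1-\eta}\le\frac{3g}2\cdot\frac{1+\eta}{1-\eta}.$$
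The final bound also holds for $g=1$, where the sum is $1$. By (5),
$$S\le\gamma\,\delta q'\,\frac{1+\eta}{1-\eta}+\frac43\eta F \tag{6}$$
with $\gamma=2$. If $G$ is bipartite, then all guards are single, all $t_v$ vanish, and the sum of $\varphi$ over an edge is at most $1$. Then $S\le\delta q'+\eta F$, so (6) holds with $\gamma=1$.

*Step 4: What the unguarded vertices need.* For $z\in W$,
$$\ln(1/q)\le-\sum_j\ln(1-p_j(z))\le\sum_j\frac{p_j(z)}{1-p_j(z)} .$$
Here $p_j(z)<1-\eta$ for all $j$, and $p_j(z)\le2\eta$ for non-exceptional $j$. Multiply by $\varphi(z)$ and sum over $W$. Since $(1+\eta)/\big((1-\eta)(1-2\eta)^2\big)\le1+10\eta$, we obtain
$$\Phi\ln(1/q)\le\frac{S}{1-2\eta}+\frac{12\Phi}\eta\le\gamma(1+10\eta)\delta q+25\eta(\Phi+\delta q)+\frac{12\Phi}\eta .$$
Divide by $\Phi\ge k$ and use $25\eta\le1/\eta$. The claim follows. ∎

**Theorem 5.2.** *Assume that $\delta<\beta'(G)$. Then every mixed profile satisfies $\mathsf{Esc}_\sigma\ge(1/\gamma-o(1))\frac{\ln x}{x}$.*

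**Proof.** We may assume that $x$ is large and that $q=\mathsf{Esc}_\sigma\le\ln x/x$. Then $\ln(1/q)\ge\ln x-\ln\ln x$. Apply Proposition 5.1 with $\eta=1/\sqrt{\ln x}$. ∎

## 6 The Upper Bound

The following result covers the middle range, since $\nu\le n/2$. We show:

**Theorem 6.1.** *There is an absolute constant $x_0$ with the following property. If $\nu\le\delta<\beta'(G)$ and $x\ge x_0$, then $G$ admits a Nash equilibrium $\sigma$ with $\mathsf{Esc}_\sigma\le\frac{\ln x}x$.*

We use the frame of Section 2.2. It has $n-2\nu\ge k$ units. Declare any $k$ of them *open* and the others *closed*.

Label each cycle of rank $m$ as $z_0,z_1,\dots,z_{2m}$. Its *gate* is the edge $z_0z_{2m}$, and its *gate vertices* are $z_0$ and $z_{2m}$. The gate of a bare vertex $a$ is any fixed edge at $a$, and its only gate vertex is $a$. By Lemma 2.1, all neighbors of $a$ lie in $R$.

### 6.1 The Defenders

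The construction has a parameter $q\in(0,1)$. For a cycle of rank $m$ and for $1\le i\le m$, set
$$l_i=\frac{1-q}{1+q^{\,i-(m+1)/2}},\qquad r_i=1-q-l_i,\qquad \varepsilon=\frac q{1-l_1}.$$
The numbers $l_i$ increase with $i$, and $r_i=l_{m+1-i}$. With $s=q^{\,i-(m+1)/2}$ and $i<m$,
$$(1-r_i)(1-l_{i+1})=\frac{1+qs}{1+s}\cdot\frac{q(1+s)}{1+qs}=q. \tag{7}$$
Both $l_1$ and $\varepsilon$ decrease as $m$ grows. Hence, $l_1\le(1-q)/2$ and $q\le\varepsilon\le2q/(1+q)$. If $m\ge2$, then $l_1+q\le\sqrt q$.

Assign the defenders as follows.

- Each edge of $M$ has one defender, who chooses it with probability $1-q$.
- Each closed bare vertex has one defender, who chooses its gate with probability $1-q$.
- Each cycle of rank $m$ has $m$ *walkers*. Walker $i$ chooses $z_{2i-1}z_{2i-2}$ with probability $l_i$, and $z_{2i-1}z_{2i}$ with probability $r_i$.
- Each closed cycle also has a *keeper*, who chooses its gate with probability $1-\varepsilon$.

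This makes $\nu+(n-2\nu-k)=\delta$ defenders. Each has probability $q$ left over, or $\varepsilon$ if she is a keeper. She spends it on open gates:

- The first and last walkers of an open cycle spend it on the gate of that cycle. (They are one defender if $m=1$.)
- The keepers are sorted by the ranks of their cycles and dealt to the open units in round-robin order. Each spends her remainder on the gate of the unit she is dealt to.
- Every other defender chooses the gate of the open unit $P$ with probability $\pi_P$, where $\sum_P\pi_P=q$.

Call the defenders in the first two items *tied* to their open unit. Call the others *plain*, and let $N$ be their number.

### 6.2 The Choice of Parameters

We prove:

**Lemma 6.2.** *If $x$ exceeds an absolute constant, then $q$ and the $\pi_P$ can be chosen so that $q\le\min\{\frac1{100},\frac{\ln x}x\}$ and $\mathsf{Miss}(z)=q$ at every gate vertex $z$ of an open unit.*

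**Proof.** Each closed cycle has a plain walker, so there are at most $N$ keepers. Hence, $\delta\le2N+2k$, and $N\ge\delta/3$ for $x\ge6$.

Let $\mu_P$ be the probability that no tied defender hits a given gate vertex of the open unit $P$. Then $\mu_P=\kappa_P\prod(1-\varepsilon)$, where the product is over the keepers tied to $P$. The factor $\kappa_P$ is $1$ for a bare vertex, $r_1$ for a triangle, and $(1-q)r_1$ for a longer cycle. So, $(1-q)^2/2\le\kappa_P\le1$. Define
$$\pi_P=\max\{0,\ 1-(q/\mu_P)^{1/N}\}.$$
This is continuous in $q$. It tends to $1$ as $q\to0$, and to $0$ as $q\to1$. So, we may fix $q$ with $\sum_P\pi_P=q$.

Some open unit $Q$ has $\pi_Q\ge q/k$. Therefore,
$$q=(1-\pi_Q)^N\mu_Q\le e^{-xq/3}\mu_Q. \tag{8}$$
For large $x$, this forces $q\le\frac1{100}$, and then $\kappa_P\ge0.49$ for all $P$. The factors $1-\varepsilon\in[1-2q,1]$ were dealt in sorted order. So, the products for any two open units differ by a factor of at most $1/(1-2q)$. Hence, $\mu_Q\le3\mu_P$ for all $P$.

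Assume, by way of contradiction, that some $\pi_P=0$. Then $\mu_P\le q$, and (8) gives $xq\le3\ln3<4$. At most $x+1$ keepers are tied to $P$, so
$$4/x>q\ge\mu_P\ge0.49\,e^{-3q(x+1)}\ge e^{-13}.$$
This fails for large $x$. So, every $\pi_P$ is positive, and $\mathsf{Miss}=q$ at all gate vertices of open units.

Finally, pick one gate vertex from each open unit. The hitting probabilities of any defender at these $k$ vertices sum to at least $q$. So, $q^k\le e^{-\delta q}$, that is, $q\le e^{-xq}$. For $x\ge e$, this implies $q\le\ln x/x$. ∎

Fix these parameters. By (7) and the definition of $\varepsilon$, we have $\mathsf{Miss}(v)=q$ at every vertex, except possibly at neighbors of bare vertices. There, $\mathsf{Miss}(v)\le q$. Thus, $\mathsf{Esc}_\sigma=q$.

### 6.3 The Attackers

Set $\theta=2/(1+q)$, so that $1/\theta\le0.505$. Suppose that only one defender hits a vertex $v$, and that she does so with probability $1-q$. Then $v$ has value $w(v)$ to her, and value $w(v)/\theta$ to everyone else.

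**Open gates.** Weight the gate vertices of open units so that plain defenders value a bare one at $1$, and each one on a cycle at $\frac12$. Set $U_j=1$ for a plain defender $j$. If $j$ is tied to $P$, let $U_j$ be her total value of the gate vertices of $P$.

A defender tied to $P$ hits each gate vertex of $P$ with probability at least $q\ge\pi_P$. She never hits the gate vertices of other open units. So, Lemma 4.2(a) gives:

**Observation 6.3.** *Every defender $j$ has $U_j\ge1$. The gate vertices of any open unit have total value at most $U_j$ to her. Each gate vertex of an open cycle has value at most $U_j-\frac12$ to her.*

**Closed gates.** Give each closed bare vertex weight $1$. On a closed cycle with keeper $j$, weight $z_0$ and $z_{2m}$ so that she values each at $U_j/2$.

**The rest of a cycle.** Let $b_1$ be the value of $z_0$ to walker $1$. For $i=1,\dots,m-1$, weight $z_{2i}$ so that walker $i$ values it at $b_i$, and let $b_{i+1}$ be its value to walker $i+1$. By (3),
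$$\frac{b_{i+1}}{b_i}=\frac{1-r_i/2}{1-l_{i+1}/2}.$$
The ratios for $i$ and $m-i$ are reciprocal, and the ratio is at most $1$ for $i\le m/2$. The numerator and the denominator both lie in $[1/\theta,1]$. Hence,
$$b_i=b_{m+1-i}\le b_1,\qquad 1/\theta\le b_{i+1}/b_i\le\theta. \tag{9}$$
By symmetry, walker $m$ values $z_{2m}$ at $b_1=b_m$. So, each walker $i$ values both $z_{2i-2}$ and $z_{2i}$ at $b_i$. Set $w(z_{2i-1})=U_j-b_i$, where $j$ is walker $i$.

**Claim 6.4.** *On a closed cycle, $\frac1{2\theta}\le b_1\le\frac12$. On an open cycle, $\frac12\le w(z_1)=w(z_{2m-1})\le b_1\le0.67$. On every cycle with $m\ge2$, $b_1\le0.53$.*

**Proof.** Consider a closed cycle with keeper $j$. Lemma 4.2(b) gives $1\le U_j\le1/(1-\varepsilon/2)\le1+q$. The stated bounds now follow from
$$b_1=\frac{U_j}2\cdot\frac{(1+\varepsilon)/2}{1-l_1/2}.$$

On an open cycle, $w(z_1)$ is the value of $z_{2m}$ to walker $1$. By Lemma 4.2(a), it lies between $\frac12$ and $b_m=b_1$. Walker $1$ hits $z_0$ with probability $l_1+q$, so Lemma 4.2(b) gives $b_1\le1/(2-l_1-q)$. Finally, $l_1+q\le0.505$ always, and $l_1+q\le0.1$ if $m\ge2$. ∎

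In particular, all weights defined so far are non-negative.

**The matched vertices.** Set $c(a)=0$ for each bare vertex $a$. On each cycle, set
$$c(z_{2i-1})=\min\{\theta b_i,\tfrac12\},\qquad c(z_{2i})=1-\min\{\tfrac12,b_i,b_{i+1}\},$$
omitting the undefined terms $b_0$ and $b_{m+1}$.

**Claim 6.5.** *The function $c$ satisfies the assumption of Lemma 3.1.*

**Proof.** Consider a link of order $t\ge1$. By Lemma 2.1, both ends lie on cycles. By (2), the $t-1$ applications of $T$ may be divided between the two ends as we please.

Call an end *even* or *odd* according to its index. An even end has $c\ge\frac12$. An odd end $z_{2i-1}$ satisfies
$$T^{d-1}(c(z_{2i-1}))\ge\min\{\theta^db_i,\tfrac12\}\qquad(d\ge1). \tag{10}$$
Define its *height* as $h=\min\{i,m+1-i\}\le(m+1)/2$. By (9) and Claim 6.4, $\theta^hb_i\ge\theta b_1\ge\frac12$. So, $h-1$ applications of $T$ bring $c(z_{2i-1})$ to at least $\frac12$. There are four cases.

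- *Both ends are even.* Both have $c\ge\frac12$, and we are done.
- *Both ends are odd,* with heights $h$ and $h'$. It suffices that $t\ge h+h'-1$. For different cycles, this follows from Lemma 2.1(2). For ends $z_{2i-1}$ and $z_{2j-1}$ on one cycle, with $i\le j$, Lemma 2.1(3) gives $t\ge m-j+i\ge h+h'-1$.
- *One end is odd and one is even, on different cycles.* By Lemma 2.1(2), $t$ is at least the height of the odd end, which suffices.
- *The ends are $z_{2i-1}$ and $z_{2j}$ on one cycle.* By symmetry, assume that $j<i$. Lemma 2.1(3) gives $t\ge i-j-1$, so $\theta^tb_i\ge b_{j+1}$ by (9). By (10), $T^{t-1}(c(z_{2i-1}))\ge\min\{b_{j+1},\frac12\}\ge1-c(z_{2j})$. ∎

Take the weights on $R$ from Lemma 3.1. The neighbors of bare vertices receive weight $0$. Hence, Condition (A) holds.

### 6.4 No Defender Deviates

By construction, every edge in the support of defender $j$ has value $U_j$ to her. It remains to bound the values of the other edges. We prove:

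**Claim 6.6.** *For each $y\notin R$ and each defender $j$,*
$$\mathsf{val}_j(y)+c(y)/\theta\le U_j. \tag{11}$$
*If $j$ is the defender of an edge of $M$, then moreover*
$$\mathsf{val}_j(y)+c(y)\le1. \tag{12}$$

**Proof.** Note that (12) implies (11) for any defender. We proceed by case analysis on $y$.

- *$y$ is bare.* Then $c(y)=0$. Use $w(y)=1$ if $y$ is closed, and Observation 6.3 if it is open.
- *$y$ is a gate vertex of an open cycle.* Then $c(y)=\frac12$, and Observation 6.3 applies.
- *$y$ is a gate vertex of a closed cycle.* Then $c(y)=1-b_1\le1-\frac1{2\theta}\le\frac\theta2$. So, for the keeper, the left side of (11) is at most $U_j/2+\frac12\le U_j$. By Lemma 4.2(a), everyone else values $y$ at $b_1$ or less, and so satisfies (12).
- *$y=z_{2i-1}$.* Walker $i$ satisfies (11), since $c(y)\le\theta b_i$. Everyone else values $y$ at $w(y)/\theta$. If walker $i$ is plain, then $c(y)\le T(b_i)\le1-w(y)/\theta$. If she is tied, then $w(y)/\theta\le0.34$ and $c(y)\le\frac12$. Either way, (12) holds for everyone else.
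- *$y=z_{2i}$ with $0<i<m$.* Consider walker $i$ or $i+1$, who values $y$ at some $b\le0.53$. By (9), $c(y)\le1-b/\theta$. Since $b\le\theta/(1+\theta)$, we have $b+(1-b/\theta)/\theta\le1$, which gives (11).

  No other defender hits $y$, so each of them values it at $\min\{b_i,b_{i+1}\}$ or less. To obtain (12), we show that this value is also at most $\frac12$. Let $p\ge p'$ be the hitting probabilities of the two walkers. By (7), $p\ge0.9$. By (3), the share of another defender falls short of the share of the walker with probability $p$ by $p(\frac12-\frac{p'}3)\ge0.15$. Shares are at most $1$, so her value is at most $0.85\cdot0.53<\frac12$. ∎

**Proof of Theorem 6.1.** Fix a defender $j$. A vertex $v\in R$ has value $w(v)$ to the defender of $v\bar v$, and value $w(v)/\theta$ to all others. (If further defenders hit $v$, then $v$ is adjacent to a bare vertex and $w(v)=0$.) By Lemma 2.1, every edge is of one of four kinds.

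- *Both ends lie in $R$.* Its value is at most $1$, by Conditions 1 and 2 of Lemma 3.1.
- *It joins $v\in R$ to $y\notin R$.* Since $w(v)\le c(y)$, Claim 6.6 bounds its value by $U_j$.
- *It is the gate of a cycle.* For an open cycle, use Observation 6.3. For a closed cycle, its value is $U_j$ if $j$ is the keeper, and at most $2b_1\le1$ otherwise.
- *It joins $z_{2i-1}$ to a neighbor $y$ on its cycle.* If $j$ is walker $i$, its value is $U_j$. Otherwise, its value is $\mathsf{val}_j(y)+w(z_{2i-1})/\theta$. If walker $i$ is plain, then $w(z_{2i-1})=1-b_i\le c(y)$, and (11) applies. If she is tied, then $w(z_{2i-1})/\theta\le0.34$, while $\mathsf{val}_j(y)\le\max\{U_j-\frac12,\,0.53\}$. Again, the value is at most $U_j$.

So, Condition (D) holds. By Proposition 4.1 and Lemma 6.2, the profile is a Nash equilibrium with $\mathsf{Esc}_\sigma=q\le\ln x/x$. ∎

## 7 Tightness

A *windmill* consists of $m$ disjoint *rim* edges and a *hub*, which is joined to all $2m$ rim vertices by *spokes*. Let $G_{k,m}$ be the disjoint union of $k$ windmills and a star with $k+2$ leaves. Then $n=2km+2k+3$ and $\beta'(G_{k,m})=km+2k+2$. The number $\delta=km+k+2$ lies in the middle range, with $k$ defenders missing, and $m+1<x\le m+3$. We show:

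**Proposition 7.1.** *For all $k\ge1$ and $m\ge12$, $\mathsf{Esc}^*(G_{k,m},\delta)\le\frac{\ln(2m)}{2m}=(\frac12+o(1))\frac{\ln x}x$.*

**Proof.** Let $0\le q\le\frac1{10}$. Each star edge has a defender, who chooses it with probability $1-q$. Otherwise, she chooses one of the $2km$ spokes uniformly. The star defenders all miss a given rim vertex with probability
$$\mu=\Big(1-\frac q{2km}\Big)^{k+2}\ge0.98 .$$
Let $s=q/\mu$, so that $q\le s\le0.11$. Each rim edge has a defender, who chooses it with probability $1-2s$, and each of its two spokes with probability $s$.

Every leaf and every rim vertex is missed with probability $q$. The center of the star is missed with probability at most $q$. Each hub is missed with probability
$$(1-2s)^m(1-q/k)^{k+2}\le e^{-2mq}.$$
The left side exceeds $q$ at $q=0$, and it is below $q$ at $q=\frac1{10}$. Fix $q$ where it equals $q$. Then $q\le e^{-2mq}$, so $q\le\ln(2m)/(2m)$.

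Weight each windmill vertex so that the rim defenders who hit it value it at $\frac12$. By Lemma 4.2(a), nobody values it more. So, the value $U$ of a spoke to a star defender is at most $1$. Give each leaf weight $U$, and give the center of the star weight $0$. Condition (A) holds.

A rim defender values her three edges at $1$, and every edge at $1$ or less. A star defender values her own edge and all spokes at $U$, and the other star edges at $U$ or less. By Lemma 4.2(b), she values a hub at $(1-s)/2>0.44$ or more. A rim vertex has weight at most $1/(2\mu)$, and her share there is at most $(1+s)/2$. So, she values it below $0.3$, and she values a rim edge less than a spoke. Condition (D) follows. ∎

**Proof of Theorem 1.1.** Theorems 5.2 and 6.1 give the two bounds for large $x$, as well as the bipartite case. Proposition 7.1 shows that $\frac12$ is best possible for every $k$. The star with $\delta+k$ leaves is bipartite, and $\delta$ lies in its middle range once $\delta>k+1$. So, $1$ is best possible for every $k$.

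It remains to prove the $\Theta$-estimate for bounded $x$. In the middle range, $k<n-\delta<\delta$, so $x>1$. Proposition 5.1 with $\eta=\frac1{10}$ gives $\mathsf{Esc}_\sigma\ge e^{-6.5x-130}$ for every profile. The upper bound is trivial for bounded $x$, since a Nash equilibrium exists and has $\mathsf{Esc}_\sigma\le1$. ∎

## 8 Epilogue

In the middle range, the ratio of present to missing defenders determines the best escape probability up to a constant factor. As this ratio grows, the structure of the graph matters by a factor of at most $2+o(1)$.

Three problems remain open:

1. Determine the leading constant for a given non-bipartite graph.
2. Decide whether, as $x\to\infty$, the best Nash equilibrium always matches the best mixed profile asymptotically. Our results show this for bipartite graphs and for the graphs $G_{k,m}$.
3. Find sharp constants when $x$ is bounded.
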